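\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite,booktabs}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Nb}{\bar{\mathcal{N}}}
\begin{document}

\title{A Sharp Resting-Time Threshold for Strongly and Bidirectionally
Interconnected Integrator Chains under Asynchronous Replay Attacks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how much resting time an interconnected system needs between replay
attacks when each sensor channel is attacked on its own schedule. The
subsystems are integrator chains with unconstrained inputs. Their
nonlinearities and interconnections are matched, unknown and of linear growth.
On each channel an attack replays one segment of arbitrary age, lasts at most
$D$, and is followed by a resting time of at least $R$. Resilience means
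exponential input-to-state stability in expectation, for both state and input,
against worst-case disturbances and sensor noise. Let $c$ be the length of the
longest closed walk in the interconnection graph, with pauses allowed, in which
no subsystem occurs more than twice. If $R>(c-1)D$, then for every growth bound
there is a resilient decentralized randomized controller with a common clock.
If the graph is bidirectional and $R<(c-1)D$, then for all large growth bounds
no controller is resilient, even if it is centralized, randomized and given the
exact model. The critical duty cycle under strong bidirectional coupling is
therefore $1/c$. The same formula covers channels with unforgeable time stamps,
whose subsystems may occur once in the walk, and secure channels, whose
subsystems may not occur. For a line of $M\ge2$ subsystems the critical duty
cycle is $1/(2M)$ without time stamps and $1/2$ with them.
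\end{abstract}

\section{Introduction}\label{s1}
A replay attack replaces current measurements by recorded ones. It needs no
model of the plant, and the substituted data look plausible. In an
interconnected system, a deviation that is hidden at one subsystem can move to
a neighbor before the first channel recovers. It is then natural to ask how
long and how often each channel can be attacked before stabilization becomes
impossible, and how the answer depends on the interconnections.

\subsection{State of the art}
Results on control under replay attacks typically give sufficient conditions
for a chosen controller. Receding-horizon designs are studied in
\cite{zhu,franze}. In \cite{huang}, the attack duration and the resting time
are bounded for an adaptive controller of a single strict-feedback system.
The closest work is that of Wang, Li, Parisini and Zhao \cite{wang}, who carry
this program over to uncertain interconnected integrator chains. They ask how
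long the network can survive when it is not known which subsystems are
attacked, or when. Their bounds use one sequence of attack intervals for all
subsystems, and they involve the size of the network but not its graph.

For denial of service (DoS), conditions on frequency and duration are given in
\cite{depersis}, and a maximally robust design for a single linear loop is
given in \cite{fengtesi}. Sufficient conditions for independently attacked
channels appear in \cite{lu}. In \cite{feng}, interconnected linear systems are
treated under a common DoS signal, and asynchronous attacks on the subsystems
are named as an open direction.

Replay can be detected by adding a random watermark to the input
\cite{mo,satch}, or by a physical challenge and response \cite{pycra}.
Watermarks for interconnected systems and for nonlinear systems are designed in
\cite{gallo} and \cite{chen}, respectively. Limits that hold for all algorithms
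are known when a fixed set of sensors is attacked \cite{fawzi}. There, $s$
corrupted sensors can be tolerated only if no nonzero trajectory is invisible
outside $2s$ sensors. To our knowledge, no such limit, with a matching
controller, has been given for the duration and resting time of replay attacks
on an interconnected system.

\subsection{Objectives and contributions}
We take the question of \cite{wang} as a question about all causal controllers.
Each channel has its own attack schedule, with durations at most $D$ and
resting times at least $R$. The plants are integrator chains with matched
uncertainty of linear growth, and the requirement is the robust stability
property of Definition~\ref{d2}. The answer is governed by one integer $c$, the
length of the longest closed walk in which each unprotected subsystem occurs at
most twice, each time-stamped subsystem at most once, and no secure subsystem
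occurs. Our contributions are as follows.

\begin{itemize}
\item If $R>(c-1)D$, we construct a resilient decentralized controller for any
directed graph, any growth bound and any decay rate (Theorem~\ref{t1}). The
local controllers share a clock and exchange no messages. There need not be any
instant at which all channels are free of attack.
\item If the graph is bidirectional and $R<(c-1)D$, we construct a plant for
which no controller is resilient (Theorem~\ref{t2}). This includes every
scheme based on input watermarks, detection or adaptation. The plant carries a
wave that travels along the walk and cannot be told apart from a replay.
\item For bidirectional graphs, the least resting time therefore tends to
$(c-1)D$ as the growth bound increases, with an explicit error bound. If some
channel is unprotected, it tends to $D$ as the growth bound vanishes
(Theorem~\ref{t3}). The difference is the cost of attack propagation.
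\end{itemize}

Several ingredients have earlier sources. The random challenge is a form of the
watermarks of \cite{mo,satch,pycra}. Dominating matched interconnections by
local high gain is classical \cite{siljak}. Discarding data that an attack
could explain resembles the trimming in resilient consensus \cite{leblanc}.
The factor two arises for the same reason as in \cite{fawzi}. Spanning closed
walks that visit each vertex at most twice are the $2$-walks of \cite{jackson}.
What is new is the link between such walks and resilience, in both directions.

Section~\ref{s2} states the problem and Section~\ref{s3} defines the
controller. Section~\ref{s4} contains the theorems and their proofs.
Section~\ref{s5} gives examples and Section~\ref{s6} concludes.

\textbf{Notations}: $|\cdot|$ is the maximum norm of a vector or the induced
norm of a matrix. $\E$ is expectation and $\mathbf 1_S$ is the indicator of
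$S$. The last unit vector of $\mathbb R^{n_i}$ is $b_i$. A symbol without its
subsystem index denotes the stacked vector.

\section{Assumptions and Problem Formulation}\label{s2}
\subsection{Model description}
Subsystem $i\in\{1,\dots,M\}$ has state $x_i\in\mathbb R^{n_i}$, scalar input
$u_i$ and sensor output $z_i$:
\begin{equation}\label{plant}
\dot x_{i,j}=x_{i,j+1}\quad(j<n_i),\qquad
\dot x_{i,n_i}=u_i+f_i(t,x)+d_i,\qquad z_i=x_i+v_i .
\end{equation}
The disturbance and the sensor noise form a locally bounded signal $w=(d,v)$.
No bound on $w$ is known to the controller. The graph $\mathcal G$ is given by
the sets $\mathcal N_i$ of subsystems that can affect subsystem $i$, and
$\Nb_i=\mathcal N_i\cup\{i\}$. It is \emph{bidirectional} if
$j\in\mathcal N_i$ implies $i\in\mathcal N_j$.

\begin{assumption}\label{a1}
Each $f_i$ is measurable in $t$, is locally Lipschitz in $x$ uniformly in $t$,
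and satisfies
\begin{equation}\label{growth}
|f_i(t,x)|\le L\max_{j\in\Nb_i}|x_j| .
\end{equation}
\end{assumption}

We write $\mathcal P(\mathcal G,L)$ for this class of plants, with the orders
$n_i$ fixed. It contains the model of \cite{wang}, in which
$f_i=\alpha_i(x_i)+\eta_i(x_i,t)+\sum_{j\in\mathcal N_i}\chi_{i,j}(x_j)$,
whenever that sum satisfies Assumption~\ref{a1}.

\subsection{Replay anomalies}
Fix $D,R>0$. A set of times is \emph{admissible} if it is a union of intervals
of length at most $D$, any two of which are at distance at least $R$. The
controller receives
\begin{equation}\label{replay}
y_i(t)=z_i\bigl(t-\tau_i(t)\bigr),\qquad 0\le\tau_i(t)\le t .
\end{equation}
The inputs $u_i$ are not attacked.

\begin{assumption}\label{a2}
For each $i$, the set $A_i=\{t:\tau_i(t)>0\}$ is admissible. Its intervals,
called \emph{anomalies}, have the form $[t',t'')$, and $\tau_i$ is constant on
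each of them.
\end{assumption}

The delays have no uniform upper or lower bound, and the sets $A_i$ are
unrelated to each other. We also consider a stronger attacker \emph{with an
archive}. This attacker may take $\tau_i(t)>t$, and $z_i$ is then an arbitrary
recording at negative times.

Each channel has a known type $r_i$.
\begin{itemize}
\item $r_i=2$ (\emph{unprotected}): only $y_i$ is received, as in \cite{wang}.
\item $r_i=1$ (\emph{time-stamped}): the controller is also told whether
$t\in A_i$. Such instants $t$ are called \emph{flagged}.
\item $r_i=0$ (\emph{secure}): $A_i=\varnothing$.
\end{itemize}
We assume that not all channels are secure.

\subsection{Closed walks}
\begin{definition}\label{d1}
A \emph{closed walk} of length $q\ge1$ is a sequence $(i_0,\dots,i_{q-1})$ with
$i_k\in\Nb_{i_{k+1}}$ for all $k$, indices being taken modulo $q$. The
\emph{walk number} $c$ is the largest length of a closed walk in which each $i$
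occurs at most $r_i$ times.
\end{definition}

Consecutive entries may be equal. Clearly $1\le c\le2M$.

\subsection{Problem statement}
A \emph{controller} is any causal measurable map from the received data and
from its own random numbers to a locally integrable input. We require only that
it be well posed, in the sense that a closed-loop run up to a stopping time can
be continued for all time with $w=0$ and no anomalies.

Let $\mathcal F_t$ describe everything that has happened up to time $t$. Random
numbers drawn after $t$ are independent of $\mathcal F_t$. A \emph{scenario} is
a closed-loop run with deterministic $x(0)$ in which $w$ and $\tau$ are
progressively measurable and Assumption~\ref{a2} holds. An archive, if present,
is $\mathcal F_0$-measurable. Thus the attacker and the noise may use the true
state and every random number already drawn.

\begin{definition}\label{d2}
A controller is \emph{resilient} for a set of plants if there are $C,\lambda>0$
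such that, for each of these plants, every scenario and every $t\ge0$,
\begin{equation}\label{iss}
\E\bigl(|x(t)|+|u(t)|\bigr)\le Ce^{-\lambda t}|x(0)|+C\,\omega(t),\qquad
\omega(t)=\E\sup_{0\le s\le t}e^{-\lambda(t-s)}|w(s)| .
\end{equation}
\end{definition}

Let $R^*(L)$ be the infimum of the $R>0$ for which some controller is resilient
for $\mathcal P(\mathcal G,L)$. We have two objectives.
\begin{enumerate}
\item Find the least resting time that suffices for every $L$, namely
$\sup_LR^*(L)$.
\item Find a decentralized controller that works for every larger resting time.
\end{enumerate}

\begin{remark}\label{r1}
With unbounded delays, short anomalies alone do not make ordinary feedback
resilient. Take $\dot x=u$, $u=-ky$, $k>0$, $w=0$ and $x(0)\ne0$. Let
infinitely many anomalies replay the initial segment $[0,D)$. Each of them
changes $x$ by $-(1-e^{-kD})x(0)$, so $x$ does not converge, whatever $D$ and
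$R$ are. In particular, Theorem~1 in the arXiv version of \cite{wang} does not
hold for unrestricted delays. The step from (84) to (85) there takes the replay
error to be zero when the anomaly starts. We use no result of \cite{wang}.
\end{remark}

\section{Design of the Decentralized Controller}\label{s3}
Let $R>(c-1)D$ and let $\lambda>0$ be the desired decay rate. Time is divided
into \emph{epochs} of length $T$, each epoch into $H+1$ \emph{blocks} of length
$\delta$, and each block into \emph{slots} of length $3h$. The controller
erases its memory at the end of each epoch.

Put $\Lambda=L+1$. Choose $\delta>0$ and an integer $H$ such that
\begin{equation}\label{par1}
2\Lambda\delta\le1,\qquad (c-1)D+3c\delta<R,\qquad
(H-1)\delta\ge2M(D+3\delta),
\end{equation}
and let $T=(H+1)\delta$. For $p\in\mathbb R^{n_i}$ there is a unique polynomial
$\pi$ of degree less than $2n_i$ for which
$(\pi,\dot\pi,\dots,\pi^{(n_i-1)})$ equals $p$ at $0$ and vanishes at $\delta$.
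Write this vector at time $s$ as $\Phi_i(s)p$, so that $\Phi_i(0)=I$ and
$\Phi_i(\delta)=0$. Let $P\ge1$ bound $|\Phi_i|$ and $|\dot\Phi_i|$ on
$[0,\delta]$ for all $i$, and set
\begin{equation}\label{par2}
Q=(14P)^{H+1},\qquad \gamma=\tfrac12e^{-\lambda T},\qquad
\varepsilon=\frac{\gamma}{4Q^2}.
\end{equation}
Next choose $h>0$ such that $\delta/(3h)$ is an integer and
$12\Lambda h\le\varepsilon^2$. Finally choose an integer $N\ge1$ such that
\begin{equation}\label{par3}
\Gamma\,\frac{MT}{3h}\,2^{-N}\le\frac\gamma2,\qquad\text{where}\quad
\Gamma=e^{\Lambda T}\Bigl(2+\frac{P+1}{\varepsilon}\Bigr)^{T/(3h)} .
\end{equation}

Write a slot as $(\theta^-,\theta^+]$, with $\theta^-=\theta-h$ and
$\theta^+=\theta+2h$. We call $\theta$ its \emph{test instant}. Controller $i$
applies $u_i=0$ on $(\theta^-,\theta]$ and then performs four steps.

\emph{Step 1 (level)}: For $s\ge0$, let $\Theta_i(\theta,s)$ be the set of
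unflagged test instants $\theta'\le\theta$ of the current epoch at which
$|y_i(\theta')|>s$. The \emph{level} $m_i(\theta)$ is the least $s\ge0$ such
that
\begin{equation}\label{level}
\Theta_i(\theta,s)\ \text{ is }\
\begin{cases}
\text{contained in an admissible set}, & r_i=2,\\
\text{empty}, & r_i\le1.
\end{cases}
\end{equation}
To check the first condition, cut the finite set at every gap of length at
least $R$ and test whether each piece has diameter at most $D$. The level is
nondecreasing within an epoch.

\emph{Step 2 (challenge)}: Just after $\theta$, draw independent fair signs
$s_1,\dots,s_N$. Put $a=\varepsilon m_i(\theta)$, $p_0=0$, $p_k=as_k$ and
$\theta_k=\theta+kh/N$. Apply $u_i=N(p_k-p_{k-1})/h$ on
$(\theta_{k-1},\theta_k]$, so that $\int_\theta^{\theta_k}u_i=p_k$.

\emph{Step 3 (test)}: The slot is \emph{accepted} if $m_i(\theta)>0$, none of
$\theta_0,\dots,\theta_N$ is flagged, and
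\begin{equation}\label{test}
\varepsilon|y_i(\theta)|\le m_i(\theta),\qquad
|y_i(\theta_k)-y_i(\theta)-p_kb_i|\le a/2\quad(k=1,\dots,N).
\end{equation}
Otherwise it is \emph{rejected}.

\emph{Step 4 (correction)}: In the first slot of a block, set
$\hat x_i=y_i(\theta)$ if the slot is accepted and $\hat x_i=0$ if it is not.
If the block starts at $t_0$, its reference is
$\rho_i(t)=b_i^T\Phi_i(t-t_0)\hat x_i$. In every slot, apply on
$(\theta+h,\theta^+]$ the input
\begin{equation}\label{corr}
u_i=\frac{g-p_N}{h},\qquad
g=\begin{cases}
\rho_i(\theta^+)-b_i^Ty_i(\theta), & \text{if the slot is accepted},\\
0, & \text{if it is rejected}.
\end{cases}
\end{equation}

The level cannot be inflated by old data, which removes the difficulty in
Remark~\ref{r1}. The price is that the controller may ignore true data for as
long as an attack could explain them. A subsystem can thus be uncontrolled on
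two admissible sets, one real and one only suspected. This is why it may occur
twice in the walk.

\section{Resilience Quantification under Replay Anomalies}\label{s4}
\subsection{Sufficient resting time}
\begin{theorem}\label{t1}
Let $\mathcal G$ be any directed graph, let $L\ge0$ and $\lambda>0$, and let
$R>(c-1)D$. Under Assumptions~\ref{a1} and~\ref{a2}, the controller of
Section~\ref{s3} is resilient for $\mathcal P(\mathcal G,L)$ with rate
$\lambda$. If $w=0$, then $e^{\lambda t}x(t)\to0$ almost surely. Both
conclusions remain true if the attacker has an archive, and if
$\varepsilon|x|$ is added to the right side of \eqref{growth}.
\end{theorem}

\textbf{Proof}: We allow the archive and the extra term throughout. Then
\begin{equation}\label{drift0}
|\dot x_i-b_iu_i|\le\Lambda|x|+|w| .
\end{equation}
Parts 1--3 concern a single epoch, which we take to be $[0,T]$. Data from
earlier epochs count as part of the archive.

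\textbf{Part 1:} A bound that always holds

Fix $t\le T$ and put $Y(s)=\sup_{[0,s]}|x|+\sup_{[0,t]}|w|$ for $s\le t$. Let
$\theta\le t$ be a test instant. Any test instant $\theta'\le\theta$ with
$|y_i(\theta')|>Y(\theta)$ lies in $A_i$. Hence, for all three channel types,
\begin{equation}\label{mbound}
m_i(\theta)\le Y(\theta).
\end{equation}
By \eqref{test} and the monotonicity of the level,
$|\hat x_i|\le m_i(\theta)/\varepsilon$ and
$|g|\le(P+1)m_i(\theta)/\varepsilon$. For every $s$ in the slot, Steps 2 and 4
give
\begin{equation}\label{intu}
\Bigl|\int_{\theta^-}^su_i-\beta g\Bigr|\le a\quad
\text{for some }\beta\in[0,1],\qquad \int_{\theta^-}^{\theta^+}u_i=g .
\end{equation}
Apply \eqref{drift0} and Gronwall's inequality on $[\theta^-,\theta]$ and then
on $[\theta,\theta^+]$. Over one slot, $Y$ grows by a factor of at most
$e^{3\Lambda h}(2+(P+1)/\varepsilon)$. Therefore
\begin{equation}\label{crude}
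|x(t)|\le\Gamma\bigl(|x(0)|+\sup_{[0,t]}|w|\bigr),\qquad
|u(t)|\le\Gamma'\bigl(|x(0)|+\sup_{[0,t]}|w|\bigr),
\end{equation}
where $\Gamma'=\Gamma\,(2N+(P+1)/\varepsilon)/h$.

Call a slot of subsystem $i$ \emph{forged} if it is accepted, all $\theta_k$
lie in $A_i$, and $\tau_i(\theta)>h$. Since $h<R$, the $\theta_k$ then lie in
one anomaly. Thus $y_i(\theta_k)=z_i(\theta_k-\tau_i(\theta))$, and the times
on the right precede $\theta$. These values and $a$ are
$\mathcal F_\theta$-measurable. As $a>0$, at most one sign pattern satisfies
\eqref{test} with these values. The conditional probability that the slot is
forged is therefore at most $2^{-N}$. Let $\mathcal B$ be the event that some
slot of some subsystem is forged during the epoch. By \eqref{par3},
\begin{equation}\label{bad}
\Gamma\,\mathbb P(\mathcal B\mid\mathcal F_0)\le\gamma/2 .
\end{equation}

\textbf{Part 2:} One subsystem over one block

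In Parts 2 and 3 we fix an outcome outside $\mathcal B$. Define
\[
X=\sup_{[0,T]}|x|,\qquad W=\sup_{[0,T]}|w|,\qquad
\mu=\varepsilon X+8W/\varepsilon,\qquad \nu=3h(\Lambda X+W).
\]
The choice of $h$ and \eqref{mbound} give
\begin{equation}\label{small}
\nu+W\le\varepsilon\mu/4\le\mu/4,\qquad a\le\varepsilon(X+W)\le\mu .
\end{equation}
By \eqref{drift0}, any two times $s,t\in[\theta^-,\theta^+]$ satisfy
\begin{equation}\label{drift}
\Bigl|x_i(t)-x_i(s)-b_i\int_s^tu_i\Bigr|\le\nu .
\end{equation}

\emph{Accepted data are accurate.} An accepted slot is not forged, so one of
two cases occurs.

\textbf{Case 1:} Some $\theta_k\notin A_i$. Then
$|y_i(\theta_k)-x_i(\theta_k)|\le W$, and \eqref{test} and \eqref{drift} give
$|y_i(\theta)-x_i(\theta)|\le a/2+W+\nu$.

\textbf{Case 2:} $\tau_i(\theta)\le h$. Since $u_i=0$ on $(\theta^-,\theta]$,
\eqref{drift} gives $|y_i(\theta)-x_i(\theta)|\le W+\nu$.

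In both cases the error is at most $3\mu/4$. Write $\zeta=x_{i,n_i}$. By
\eqref{corr} and \eqref{drift}, every accepted slot satisfies
\begin{equation}\label{acc}
|y_i(\theta)-x_i(\theta^-)|\le\mu,\qquad
|\zeta(\theta^+)-\rho_i(\theta^+)|\le\mu .
\end{equation}
In any slot, \eqref{intu} and \eqref{drift} show that for each $t$ there is
$\beta\in[0,1]$ with
\begin{equation}\label{interp}
|\zeta(t)-(1-\beta)\zeta(\theta^-)-\beta\zeta(\theta^+)|\le a+2\nu\le2\mu .
\end{equation}

\emph{An arbitrary block.} For $k=0,\dots,H$ let
$I_k=[k\delta,(k+1)\delta]$ and $X_{i,k}=\sup_{I_k}|x_i|$. On $I_k$ we have
$|f_i+d_i|\le F:=L\max_{j\in\Nb_i}X_{j,k}+\mu$, and \eqref{acc} gives
$|\hat x_i|\le|x_i(k\delta)|+\mu$. The input integrates to zero over a rejected
slot. So at each slot endpoint, $\zeta$ is within $\delta F$ of its value at
the end of the last accepted slot of the block, or of $\zeta(k\delta)$ if there
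has been none. With \eqref{acc} and \eqref{interp}, this gives
\[
\sup_{I_k}|\zeta|\le P\bigl(|x_i(k\delta)|+\mu\bigr)+3\mu+\delta F .
\]
The other components of $x_i$ are bounded by $|x_i(k\delta)|+\delta X_{i,k}$.
Since $2\Lambda\delta\le1$,
\begin{equation}\label{any}
X_{i,k}\le P|x_i(k\delta)|+\tfrac12\max_{j\in\Nb_i}X_{j,k}+5P\mu .
\end{equation}

\emph{The second admissible set.} If $r_i=2$, let $\theta^*$ be the last test
instant of the epoch with $m_i(\theta^*)\le\mu$. By \eqref{level}, there is an
admissible set $B_i\supseteq\Theta_i(\theta^*,\mu)$. If there is no such
instant, or if $r_i\le1$, let $B_i=\varnothing$. In all cases,
\begin{equation}\label{quiet}
\theta\notin A_i\cup B_i\ \text{ and }\ m_i(\theta)\le\mu
\quad\Longrightarrow\quad|y_i(\theta)|\le\mu .
\end{equation}
At most $r_i$ of the two sets $A_i,B_i$ are nonempty. Call $I_k$ \emph{clean}
for $i$ if it is disjoint from $A_i\cup B_i$.

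\emph{A clean block.} In a clean block, every slot with $m_i(\theta)>\mu$ is
accepted. Indeed, $\varepsilon|y_i(\theta)|\le\varepsilon(X+W)\le\mu$, and the
residuals in \eqref{test} are at most $\nu+2W\le\varepsilon\mu/2\le a/2$.

Suppose that a slot of the clean block is rejected. Then $m_i(\theta)\le\mu$,
and \eqref{quiet} and \eqref{drift} give
$|x_i(\theta^\pm)|\le\mu+W+\nu\le2\mu$. The level was also at most $\mu$ in the
first slot of the block. So $|\hat x_i|\le\mu$ by \eqref{quiet}, and
$|\rho_i|\le P\mu$ on the block.

Combining this with \eqref{acc}, we find that in every clean block
\[
|\hat x_i-x_i(k\delta)|\le2\mu,\qquad
|\zeta-\rho_i|\le(P+2)\mu\quad\text{at all slot endpoints}.
\]
Over one slot $\rho_i$ varies by at most $3hP(X+2\mu)\le P\mu$. By
\eqref{interp}, $|\zeta-\rho_i|\le6P\mu$ on all of $I_k$. The error
$e(t)=x_i(t)-\Phi_i(t-k\delta)\hat x_i$ has last component $\zeta-\rho_i$ and
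satisfies $\dot e_j=e_{j+1}$ for $j<n_i$. Hence
$\sup|e_j|\le2\mu+\frac12\sup|e_{j+1}|$, and $|e|\le6P\mu$ on $I_k$ by downward
induction on $j$. Since $\Phi_i(\delta)=0$,
\[
|x_i((k+1)\delta)|\le6P\mu,\qquad X_{i,k}\le P|x_i(k\delta)|+8P\mu .
\]
Applying these bounds to two consecutive blocks yields
\begin{equation}\label{clean}
I_{k-1}\text{ and }I_k\text{ clean for }i\quad\Longrightarrow\quad
X_{i,k}\le\bar\mu:=14P^2\mu .
\end{equation}

\textbf{Part 3:} Propagation through the graph

Call a pair $(i,k)$ with $1\le k\le H$ \emph{exposed} if $I_{k-1}\cup I_k$
meets $A_i\cup B_i$. A \emph{backward path} is a finite sequence of exposed
pairs in which $(i,k)$ is followed either by $(i,k-1)$ or by $(j,k)$ with
$j\in\mathcal N_i$. We claim that no backward path leads from $k=H$ to $k=1$.

Suppose that one does. To each pair $(i,k)$ on it, attach an interval of $A_i$
or of $B_i$ that is within distance $\delta$ of $k\delta$. Give this interval
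the label $(i,A)$ or $(i,B)$ accordingly. Consecutive intervals are at distance
at most $3\delta$. If one of them belongs to subsystem $i$, the next belongs to
a subsystem in $\Nb_i$. Whenever the same labeled interval occurs twice, delete
one occurrence and everything between the two. This preserves both properties,
as well as the first and last intervals. We may thus assume that the labeled
intervals are distinct.

Their labels are then distinct too. Otherwise, take two positions with the same
label and the least possible separation $q\ge1$. The $q$ labels starting at the
first of these positions are distinct. Their subsystems, read in reverse order,
form a closed walk in which each $i$ occurs at most $r_i$ times. So $q\le c$.
The two positions carry different intervals of one admissible set, and the
distance between these intervals is at most
\[
(q-1)D+3q\delta\le(c-1)D+3c\delta<R ,
\]
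which is impossible. Hence there are at most $2M$ intervals, and so
$(H-1)\delta<2M(D+3\delta)$. This contradicts \eqref{par1} and proves the
claim.

Let $\mathcal K$ be the set of pairs that lie on backward paths starting at
$k=H$. Let $Z_k$ be the maximum of $\bar\mu$ and of all $X_{i,k}$ with
$(i,k)\in\mathcal K$. By the claim, $Z_1=\bar\mu$. If $(i,k)\in\mathcal K$,
each of the pairs $(i,k-1)$ and $(j,k)$, $j\in\Nb_i$, is either in $\mathcal K$
or covered by \eqref{clean}. So \eqref{any} gives
$Z_k\le PZ_{k-1}+\frac12Z_k+\bar\mu$, and hence $Z_k\le4PZ_{k-1}$, for
$2\le k\le H$. Every pair $(i,H)$ is also either in $\mathcal K$ or covered by
\eqref{clean}. Therefore
\begin{equation}\label{end}
|x(T)|\le Z_H\le(4P)^{H-1}\bar\mu\le Q\mu .
\end{equation}

Maximizing \eqref{any} over $i$ gives
$\max_iX_{i,k}+\mu\le11P(|x(k\delta)|+\mu)$, so $X\le Q(|x(0)|+\mu)$. Insert
this in the definition of $\mu$ and use $\varepsilon Q\le\frac12$. This gives
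$\mu\le2\varepsilon Q|x(0)|+16W/\varepsilon$. By \eqref{end} and \eqref{par2},
\begin{equation}\label{good}
|x(T)|\le\tfrac{\gamma}{2}|x(0)|+16QW/\varepsilon
\qquad\text{outside }\mathcal B .
\end{equation}

\textbf{Part 4:} Stability of the interconnected system

Let $W_l=\sup_{[lT,(l+1)T]}|w|$ and $C_1=\Gamma+16Q/\varepsilon$. In each epoch
use \eqref{good} outside $\mathcal B$, and use \eqref{crude} and \eqref{bad} on
$\mathcal B$. This yields
\[
\E|x((l+1)T)|\le\gamma\,\E|x(lT)|+C_1\E W_l .
\]
Let $lT<t\le(l+1)T$. For $j<l$ we have
$\E W_j\le e^{\lambda(l+1-j)T}\omega(t)$. Since
$\gamma e^{\lambda T}=\frac12$,
\[
\E|x(lT)|\le2^{-l}e^{-\lambda lT}|x(0)|+2C_1e^{2\lambda T}\omega(t).
\]
Applying \eqref{crude} on $[lT,t]$ proves \eqref{iss}. If $w=0$, then
$\sum_le^{\lambda lT}|x(lT)|$ has finite expectation, so its terms tend to zero
almost surely. By \eqref{crude}, $e^{\lambda t}x(t)\to0$ almost surely.
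$\square$

\subsection{Necessary resting time}
Let $n=\max_in_i$. Fix a function $\psi\in C^{n-1}(\mathbb R)$ that equals $0$
on $(-\infty,0]$, equals $1$ on $[1,\infty)$, and has a Lipschitz derivative of
order $n-1$. For $\Delta>0$ define
\begin{equation}\label{L0}
L_0(\Delta)=2\max_i\|\psi^{(n_i)}\|_\infty\,\Delta^{-n_i}.
\end{equation}
This number depends on the orders $n_i$, but not on the graph or its size.

\begin{theorem}\label{t2}
Under Assumption~\ref{a2}, in each of the following cases there is a single
plant, of the stated form, for which no controller is resilient.
\begin{itemize}
\item[(a)] $\mathcal G$ is bidirectional, $0<\Delta\le D/2$ and
$R\le(c-1)D-c\Delta$. The plant is linear, is periodic in time, and belongs to
$\mathcal P(\mathcal G,L_0(\Delta))$.
\item[(b)] $\mathcal G$ is bidirectional, all $n_i\ge2$, and $R<(c-1)D$. The
plant is time invariant, with $f_i=\sum_{j\in\Nb_i}\chi_{i,j}(x_j)$ for smooth,
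globally Lipschitz functions $\chi_{i,j}$ that vanish at $0$.
\item[(c)] Some channel is unprotected and $R\le D$. The plant has $f=0$.
\end{itemize}
If the attacker has an archive, the obstruction is present even for $w=0$. No
controller for this plant then ensures, in all scenarios with $w=0$, both that
$x(0)=0$ implies $x\equiv0$ almost surely and that $x(t)\to0$ in probability.
\end{theorem}

\textbf{Proof}: A \emph{hidden wave} is a solution $\xi$ of \eqref{plant} on
$\mathbb R$ with $u=0$ and $d=0$, which has some period $\Pi>D$ and is never
the zero vector, together with sets $A_i',A_i''$ such that:
\begin{itemize}
\item $A_i'$ and $A_i''$ are disjoint, $\Pi$-periodic, admissible unions of
intervals of the form $[t',t'')$;
\item $\xi_i=0$ outside $A_i'\cup A_i''$;
\item $A_i''=\varnothing$ if $r_i\le1$, and $A_i'=\varnothing$ if $r_i=0$.
\end{itemize}
Part 1 constructs a globally Lipschitz plant with a hidden wave in each case.
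Parts 2 and 3 show that such a plant has no resilient controller.

\textbf{Part 1:} Construction of a hidden wave

In case (c), pick an unprotected subsystem $i$. Take $\xi_{i,1}\equiv1$ and let
all other components vanish. Let $\Pi=2D$ and
$A_i'=\bigcup_k[2kD,(2k+1)D)$. Let $A_i''$ be the complement of $A_i'$, and let
all other sets be empty.

In cases (a) and (b), extend a walk that attains $c$ to a $c$-periodic sequence
$(i_k)_{k\in\mathbb Z}$. Put $\sigma=D-\Delta$ in case (a) and $\sigma=(D+R)/c$
in case (b). In both cases $\sigma<D$ and $\Pi:=c\sigma\ge D+R$. Let
$J_k=[k\sigma,k\sigma+D)$. For each residue $k$ modulo $c$, the set
$\bigcup_lJ_{k+lc}$ is admissible, and we assign it to subsystem $i_k$.
Subsystem $i$ receives at most $r_i$ sets. Let $A_i'$ be the first, and let
$A_i''$ be the second with $A_i'$ removed; a missing set is empty. All $J_k$
have the same length, so the removal splits no interval and $A_i''$ is
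admissible. It remains to construct $\xi$ and $f$.

\textbf{Case (a):} Put $\psi_k(t)=\psi((t-k\sigma)/\Delta)$ and
\[
\xi_{i,1}=\sum_{k:\,i_k=i}(\psi_k-\psi_{k+1}),\qquad
\xi_{i,j}=\xi_{i,1}^{(j-1)} .
\]
The $k$-th term and its first $n-1$ derivatives vanish outside $J_k$. Also
$\sum_i\xi_{i,1}\equiv1$, so $\xi$ is never zero. The intervals
$[k\sigma,k\sigma+\Delta)$ are disjoint, because $\Delta\le\sigma$. The vector
$\xi$ changes only on those for which $j=i_{k-1}$ differs from $i=i_k$. On such
an interval $\xi_{i,1}=\psi_k$ and $\xi_{j,1}=1-\psi_k$, and we set
\[
f_i(t,x)=\psi_k^{(n_i)}(t)\,(x_{i,1}+x_{j,1}),\qquad
f_j(t,x)=-\psi_k^{(n_j)}(t)\,(x_{i,1}+x_{j,1}).
\]
Set $f$ to zero for all other subsystems and at all other times. Since
$\xi_{i,1}+\xi_{j,1}=1$ on the interval, $\xi$ is a solution. Since
$\mathcal G$ is bidirectional, \eqref{growth} holds with $L=L_0(\Delta)$.

\textbf{Case (b):} If case (c) applies, we are done. Otherwise $r_jD<\Pi$ for
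all $j$. Let $S_j$ be the union of the interiors of the $J_k$ with $i_k=j$.
Modulo $\Pi$, a nonempty $S_j$ consists of one open interval, or of two open
intervals of equal length. Call that length $\ell_j$, and put
\[
\varphi_j(s)=\exp\Bigl(-\frac1s-\frac1{\ell_j-s}\Bigr),\qquad0<s<\ell_j .
\]
On a component $(t',t'+\ell_j)$ of $S_j$ let
$\xi_{j,1}(t)=\kappa\varphi_j(t-t')$. Here $\kappa=1$ for the first component
modulo $\Pi$ and $\kappa=2$ for the second. Let $\xi_{j,1}=0$ outside $S_j$,
and let the other components of $\xi_j$ be its derivatives. Then $\xi$ is
smooth. It is never zero, because $\sigma<D$ implies that the $S_j$ cover
$\mathbb R$.

The function $\dot\varphi_j/\varphi_j=s^{-2}-(\ell_j-s)^{-2}$ has negative
derivative and maps $(0,\ell_j)$ onto $\mathbb R$. Hence
$(s,\kappa)\mapsto\kappa(\varphi_j(s),\dot\varphi_j(s))$ is a diffeomorphism
from $(0,\ell_j)\times(0,\infty)$ onto the half-plane $x_{j,1}>0$ of the
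$(x_{j,1},x_{j,2})$-plane. It follows that every smooth $\Pi$-periodic function
of time with closed support in $S_j$ equals $\chi(\xi_j(t))$, for some smooth
function $\chi$ of $(x_{j,1},x_{j,2})$ with compact support in this half-plane.
To obtain $\chi$, write the given function on each component as a function of
$s$, multiply it by a narrow cutoff around $\kappa=1$ or $\kappa=2$, and add
the results.

The two endpoints of $J_k$ lie in the interiors of $J_{k-1}$ and $J_{k+1}$.
Since $\mathcal G$ is bidirectional, the open sets $S_j$, $j\in\Nb_i$, cover
the closure of $S_i$. A periodic partition of unity therefore writes
$\xi_{i,1}^{(n_i)}$ as $\sum_{j\in\Nb_i}\chi_{i,j}(\xi_j(t))$, with functions
$\chi_{i,j}$ of the kind just described. This is the required plant.

\textbf{Part 2:} The input under a prescribed sensor output

Suppose that a controller satisfies \eqref{iss} for the plant of Part 1. Let
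$\Lambda_0$ be a global Lipschitz constant in $x$ of the right side of
\eqref{plant}. Consider a scenario with $x(0)=0$. Suppose that on
$[t_*,t_*+S)$ we have $d=0$ and $v=z-x$, where $z$ is a prescribed
deterministic function with $|z|\le\bar z$. Put
\[
U(t)=|x(t_*)|+\int_{t_*}^t|u|,\qquad
\omega_*=\E\sup_{0\le s<t_*}e^{-\lambda(t_*-s)}|w(s)| ,
\]
with $\omega_*=0$ if $t_*=0$. We claim that
\begin{equation}\label{mask}
\E\,U(t_*+S)\le C_S(\omega_*+\bar z),
\end{equation}
where $C_S$ depends only on $C$, $\Lambda_0$ and $S$.

We may assume $\omega_*<\infty$. By \eqref{iss} and Fatou's lemma,
$\E|x(t_*)|\le C\omega_*$. By Gronwall's inequality,
$|w(t)|\le\bar z+|x(t)|\le\bar z+e^{\Lambda_0S}U(t)$ on the interval. Let
$\vartheta$ be the first time at which $\int_{t_*}^t|u|$ reaches an integer
$j\ge1$. Modify the scenario so that from $\vartheta$ on there are no anomalies
and $w=0$. The input before $\vartheta$ is unchanged, so \eqref{iss} for the
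modified scenario gives
\[
\E\bigl(|u(t)|\mathbf 1_{\{t<\vartheta\}}\bigr)\le
C\bigl(\omega_*+\bar z+e^{\Lambda_0S}\,\E\,U(\min\{t,\vartheta\})\bigr).
\]
The last expectation is at most $C\omega_*+j$, so it is finite. Integrate in
$t$, apply Gronwall's inequality and let $j\to\infty$. This proves
\eqref{mask}.

\textbf{Part 3:} Two scenarios with the same received data

Fix $t_1>3\Pi$ and $S\ge1$. Both scenarios start from $x(0)=0$ and agree before
$t_1$, with $d=0$ and no anomalies. The sensor noise makes $z=\xi$ on
$[0,2\Pi)$ and $z=0$ on $[2\Pi,3\Pi)$. By \eqref{mask} with $t_*=0$, the
supremum of this noise has finite expectation. On $[3\Pi,t_1)$ we take $w=0$.
For $t_*=t_1$ we then have $\omega_*\le C_2e^{-\lambda t_1}$, with $C_2$
independent of $t_1$. During any later anomaly the attacker can deliver either
$\xi_i(t)$ or $0$, using a constant delay.

\emph{Scenario I.} From $t_1$ on, take $d=0$ and $v=-x$, so that $z=0$. Each
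unprotected channel is attacked on $A_i''\cap[t_1,\infty)$ and delivers
$\xi_i(t)$ there. Each time-stamped channel is attacked on
$A_i'\cap[t_1,\infty)$ and delivers $0$ there.

\emph{Scenario II.} Let $\bar\xi_{i,1}(t)=\psi(t-t_1)\xi_{i,1}(t)$, and let the
other components of $\bar\xi_i$ be its derivatives. From $t_1$ on, take
\[
d_i=\bar\xi_{i,1}^{(n_i)}-f_i(t,\bar\xi),\qquad v=\xi-x ,
\]
so that $z=\xi$. Each channel is attacked on $A_i'\cap[t_1,\infty)$ and
delivers $0$ there. The functions $d$ and $\xi-\bar\xi$ vanish after $t_1+1$,
and they are bounded by a constant $C_3$ independent of $t_1$.

In both scenarios $y_i=\xi_i\mathbf 1_{A_i''}$ from $t_1$ on, and the flags are
the same. With the same random numbers, the controller produces the same input.
Let $V=e^{\Lambda_0S}U(t_1+S)$. Applying \eqref{mask} to Scenario I with
$\bar z=0$ shows that $\E V\to0$ as $t_1\to\infty$, for fixed $S$.

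In Scenario II, $\bar\xi$ solves \eqref{plant} with zero input, and
$\bar\xi(t_1)=0$. So on $[t_1,t_1+S]$ Gronwall's inequality gives
$|x-\bar\xi|\le V$, and hence $|w|\le V+C_3\mathbf 1_{[t_1,t_1+1]}$. By
\eqref{iss} at time $t_1+S$,
\[
\min_t|\xi(t)|-\E V\le\E|x(t_1+S)|\le
C\bigl(C_2e^{-\lambda t_1}+C_3e^{-\lambda(S-1)}+\E V\bigr).
\]
Let $t_1\to\infty$ and then $S\to\infty$. This gives $\min_t|\xi(t)|\le0$, a
contradiction.

Finally, let the attacker have an archive that contains two periods of $\xi$
and a zero segment of length $\Pi$. Take $w=0$ and use the two attacks above
from time $0$. In the first scenario let $x(0)=0$. If $x\equiv0$, then the
controller answers the data $y_i=\xi_i\mathbf 1_{A_i''}$ with $u=0$ almost
everywhere. In the second scenario let $x(0)=\xi(0)$. Then $x=\xi$ is a
closed-loop run that produces the same data, and it does not converge.
$\square$

\begin{remark}
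The noise in Scenario I acts like a dead zone in the sensor. It hides small
watermarks, and \eqref{iss} forbids large ones while the plant may be at rest.
Without an archive, Theorem~\ref{t2} concerns the robust property
\eqref{iss}. It does not exclude controllers that only achieve convergence with
perfect sensors.
\end{remark}

\subsection{The threshold}
\begin{theorem}\label{t3}
Let Assumptions~\ref{a1} and~\ref{a2} hold and let $\mathcal G$ be
bidirectional. For $0<\Delta\le D/2$ and $L\ge L_0(\Delta)$,
\begin{equation}\label{main}
(c-1)D-c\Delta\le R^*(L)\le(c-1)D .
\end{equation}
Consequently $\sup_LR^*(L)=\lim_{L\to\infty}R^*(L)=(c-1)D$, which corresponds
to the duty cycle $D/(D+R)=1/c$. If some channel is unprotected, then also
$\lim_{L\to0}R^*(L)=D$.
\end{theorem}

\textbf{Proof}: The two bounds in \eqref{main} are Theorem~\ref{t2}(a) and
Theorem~\ref{t1}. The function $R^*$ is nondecreasing and $\Delta$ can be taken
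arbitrarily small, which gives the first limit.

Suppose that some channel is unprotected. Theorem~\ref{t2}(c) gives
$R^*(L)\ge D$ for all $L$. Given $R>D$, apply Theorem~\ref{t1} to the graph
without edges, whose walk number is $2$. The resulting controller is resilient
for all plants with $|f_i|\le\varepsilon|x|$, and hence for
$\mathcal P(\mathcal G,\varepsilon)$. Thus $R^*(L)\le R$ for
$L\le\varepsilon$. $\square$

\begin{remark}
The controller never uses flagged data, and in Theorem~\ref{t2} all flagged
data are zero. The three theorems therefore hold unchanged if the channels with
$r_i=1$ suffer DoS instead of replay, under the same bounds $D$ and $R$.
\end{remark}

\section{Examples}\label{s5}
We evaluate the threshold for some bidirectional graphs. The values are
analytical; no simulation is involved.

\subsection{Effect of the topology}
Suppose first that all channels are unprotected. A path $1,\dots,p$ gives the
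closed walk $(1,\dots,p,p,\dots,1)$. So $c=2M$ whenever some path visits all
subsystems. In a tree, a closed walk crosses each edge that it uses in both
directions. A vertex of degree $k$ in the visited subtree therefore occurs at
least $k$ times, and that subtree must be a path. Hence $c$ is twice the
largest number of vertices on a path of the tree.

If all channels are time-stamped, $c$ is the length of a longest cycle, or $2$
for a forest with at least one edge. Table~\ref{tab} lists the resulting
thresholds.

\begin{table}[htbp]
\centering
\caption{Critical resting time $\sup_LR^*(L)$ for $M\ge3$ subsystems}
\label{tab}
\begin{tabular}{lcc}
\toprule
Graph & All unprotected & All time-stamped\\
\midrule
No edges & $D$ & $0$\\
Star & $5D$ & $D$\\
Tree whose longest path has $p$ vertices & $(2p-1)D$ & $D$\\
Line & $(2M-1)D$ & $D$\\
Ring or complete graph & $(2M-1)D$ & $(M-1)D$\\
\bottomrule
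\end{tabular}
\end{table}

For a star with $M\ge7$ and $R=6D$, the attacker can keep some channel under
attack at every instant, and yet Theorem~\ref{t1} applies. For the line of four
subsystems, which is the graph simulated in \cite{wang}, the critical resting
time is $7D$.

The growth with $M$ appears already at a fixed coupling strength. For
second-order subsystems, take $\psi$ piecewise quadratic with
$\|\ddot\psi\|_\infty=4$, so that $L_0(\Delta)=8/\Delta^2$. If $LD^2\ge32$,
then \eqref{main} gives, for every unprotected line,
\[
(M-1)D\le(2M-1)D-2M\sqrt{8/L}\le R^*(L)\le(2M-1)D .
\]

\subsection{Protection of selected channels}
Consider a line in which at most $s$ consecutive channels are unprotected. A
closed walk covers a segment of the line, and each interior vertex of the
segment occurs at least twice. The interior vertices are therefore unprotected,
which gives $c\le2s+2$. Time-stamping every second channel thus lowers the
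critical resting time from $(2M-1)D$ to at most $3D$, for every $M$.

For general graphs, computing the threshold is NP-hard. Let $M\ge3$. If all
channels are time-stamped, then $c=M$ exactly when $\mathcal G$ has a
Hamiltonian cycle. For unprotected channels, attach a new leaf $i'$ to each
vertex $i$. A visit to $i'$ uses both occurrences of $i$, so a walk of length
$4M$ must consist of the groups $(i,i',i',i)$. The enlarged graph therefore has
$c=4M$ exactly when $\mathcal G$ has a Hamiltonian cycle; compare
\cite{jackson}.

\section{Conclusions}\label{s6}
For integrator chains with matched uncertainty of linear growth and strong
bidirectional coupling, the resting time needed against asynchronous replay
attacks is $(c-1)D$, in the sense of Definition~\ref{d2}. Above this value,
local controllers with a common clock are resilient. Below it, central
coordination, exact knowledge of the plant and secret input watermarks do not
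suffice. The formula also shows what is gained by time-stamping or securing any
given set of channels.

Several questions remain. We have not settled the boundary case $R=(c-1)D$ in
general, nor the exact value of $R^*(L)$ at a fixed $L$. For general directed
graphs the condition $R>(c-1)D$ is only shown to be sufficient. Finally, the
parameters of Section~\ref{s3} are chosen to prove existence and are far too
conservative for implementation. The threshold under limits on input size and
sampling rate is open.

\end{document}
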